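# A Short Proof of Uniqueness for Limit Cycles of AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snedeker proved a uniqueness theorem for cycles of AdaBoost in which no data point is misclassified twice in a row: two runs on the same edge cycle that agree at one iteration agree at all of them. We give a shorter proof. Under the standing assumptions of that work, the weight of a single data point reveals whether the point is misclassified at the current iteration and whether it was at the previous one. The weight update can then be run forwards and backwards, one coordinate at a time. We also show that those assumptions force the edges onto a cycle of the Farey map, a property that the original proof takes for granted.

## 1 Introduction

AdaBoost, introduced by Freund and Schapire in 1997 [2], repeatedly reweights a data set in favor of the points it has just misclassified. In 2004 Rudin, Daubechies, and Schapire [3] studied this reweighting as an iterated map and found stable cycles. Belanich and Ortiz [1] examined its time averages. Whether the weights always approach a cycle was posed as an open problem in 2012 [4], and Wang gave a counterexample in 2026 [7].

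Our subject is the structure of the cycles that do occur. In 2022 Snedeker [6] related them to the Farey map of continued fractions. The main theorem of that paper, at the end of its Section 5, says that an edge cycle together with one iteration determines all the weights and mistakes. The original proof is the only one we know of. It expands the edge into four sums, derives an edge update formula, and evaluates the three sums that survive. It then supposes that two runs separate, cancels the common terms of their expansions, and contradicts the fact that periodic edges of the Farey map are quadratic irrationals. The step backwards in time is asserted by analogy.

We keep Snedeker's decomposition of the weights, but read it at a single data point. This removes the edge expansions and the comparison of sums, and it treats both directions of time at once. When the coefficients of the decomposition are fixed, we need only that $1$, $r$, $1-r$ are three different numbers. When they are merely rational, we use Snedeker's idea of setting them against an irrational edge, again at a single point.

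Sections 2 to 4 give the definitions and two short propositions. The main result is Theorem 7, proved in Appendix A. No result of [6] is assumed.

## 2 Preliminaries

There are $n$ data points. At iteration $t$ AdaBoost holds a **weight vector** $w_t=(w_{1,t},\dots,w_{n,t})$ with positive entries summing to $1$. We write $w_t(S)=\sum_{i\in S}w_{i,t}$.

**Definition 1 (edge and weight update).** The **mistake dichotomy** $\eta_t\in\{\pm1\}^n$ equals $-1$ exactly on the set $J_t$ of points misclassified at iteration $t$. The **edge** is
$$r_t=1-2w_t(J_t),\tag{1}$$
and as usual $0<r_t<1$. The **weight update**, in the form given in [3], is
$$w_{i,t+1}=\frac{w_{i,t}}{1+\eta_{i,t}r_t}.\tag{2}$$

We put no restriction on how $\eta_t$ is selected, so both Optimal AdaBoost and the non-optimal rules of [6, §3] are included. The algorithm never produces a zero weight. If a limiting orbit has one, it stays zero and affects no edge, and we discard that point.

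**Definition 2 (lattice).** A **lattice** on iterations $a,\dots,b$ is a sequence of pairs $(w_t,\eta_t)$ obeying (1) and (2). As in [6], the decomposition used below refers to the previous iteration, so a lattice comes with its iteration $a-1$. It satisfies the **periodic learning condition** $\nabla$ if
$$J_{t-1}\cap J_t=\emptyset\qquad(a\le t\le b).$$
An **edge cycle** of period $k$ is a sequence $(r_t)_{t\in\mathbb Z}$ in $(0,1)$ with $r_{t+k}=r_t$. A lattice is **on** this cycle if its edge is $r_t$ at each iteration $a\le t\le b$.

## 3 A fact about continued fractions maps

**Definition 3 (Farey cycle).** The two inverse branches of the Farey map are
$$L(x)=\frac{x}{1+x},\qquad R(x)=\frac1{1+x}=1-L(x).$$
An edge cycle is a **Farey cycle** if $r_{t+1}\in\{L(r_t),R(r_t)\}$ for every $t$.

Since $L<\frac12<R$ on $(0,1)$, a Farey cycle never takes the value $\frac12$. The standard growth of denominators in the Euclidean algorithm gives more.

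**Proposition 4.** *Every value of a Farey cycle is irrational.*

*Proof.* The maps $L$ and $R$ send a positive reduced fraction $p/q$ to the reduced fractions $p/(p+q)$ and $q/(p+q)$. Denominators strictly increase, so a rational value cannot recur. ∎

## 4 How fixed contributions induce Farey cycles

Under $\nabla$, the data at iteration $t$ split into three classes: $J_{t-1}$, $J_t$, and the set $K_t$ of remaining points. By (1) and (2),
$$w_t(J_{t-1})=\frac{w_{t-1}(J_{t-1})}{1-r_{t-1}}=\frac12,\qquad w_t(J_t)=\frac{1-r_t}2,\qquad\text{and so}\qquad w_t(K_t)=\frac{r_t}2 .$$
The first identity is classical [5], and the three values appear in [6].

**Definition 5 (contribution and level).** The **contribution** $\beta_{i,t}>0$ of point $i$ is its share of the weight of its class [6]. Thus
$$2w_{i,t}=\beta_{i,t}\lambda_{i,t},\qquad
\lambda_{i,t}=\begin{cases}1&\text{if } i\in J_{t-1},\\ 1-r_t&\text{if } i\in J_t,\\ r_t&\text{if } i\in K_t.\end{cases}\tag{3}$$
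We call $\lambda_{i,t}$ the **level** of the point.

**Proposition 6.** *Suppose a lattice satisfies $\nabla$ and its contributions do not depend on $t$. Then $r_{t+1}\in\{L(r_t),R(r_t)\}$ for $a\le t<b$. In particular, if the lattice is on an edge cycle of period $k\le b-a$, that cycle is a Farey cycle.*

*Proof.* Take $i\in J_{t-1}$. At iteration $t$ it has level $1$ and is classified correctly. Its contribution does not change, so by (2) its next level is $1/(1+r_t)=R(r_t)$. This is less than $1$, so it equals $r_{t+1}$ or $1-r_{t+1}$. ∎

## 5 Uniqueness of the lattice on an edge cycle

The theorem of [6] is stated under two standing assumptions, made in the remark and paragraphs just before it: the contributions are rational, and each is treated as a fixed value $\beta_i$. One may take the fixed values to be shared by the two lattices, or to belong to each lattice separately. These readings are covered by cases (i) and (ii) below. Case (iii) consists of the hypotheses that the original proof invokes.

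**Theorem 7** (proof in Appendix A). *Let $A$ and $B$ be lattices on iterations $a,\dots,b$ that satisfy $\nabla$ and are on the same edge cycle, of period $k\le b-a$. Assume any one of the following.*

*(i) There are real numbers $\beta_i$ such that $\beta_{i,t}=\beta_i$ for all $t$ in both lattices.*

*(ii) The contributions are rational, and within each lattice they do not depend on $t$.*

*(iii) The contributions are rational and the edges are irrational, as they are on any Farey cycle.*

*If $A$ and $B$ have the same weight vector at one of the iterations $a,\dots,b$, then they have the same weight vector and mistake dichotomy at all of them.*

The statement in [6] is the case $a=t+sk$, $b=t+ck$ with $s<c$. It also assumes that the dichotomies agree at the common iteration, which turns out to be unnecessary. Some assumption on the contributions is necessary, as Appendix B shows.

The levels also give the unique lattice explicitly.

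**Proposition 8** (proof in Appendix A). *In a lattice satisfying $\nabla$ whose contributions do not depend on $t$, for $a\le t<b$,*
$$J_{t+1}=\begin{cases}J_{t-1}&\text{if } r_{t+1}<\frac12,\\ K_t&\text{if } r_{t+1}>\frac12.\end{cases}$$
*Every Farey cycle carries such a lattice on three points, with all contributions equal to $1$.*

**Remark 9.** The other theorem of [6], the edge update, is not needed above, but it too has a short proof. Splitting $J_t$ in (1) and applying (2) gives, for any lattice,
$$r_t=\frac{1+r_{t-1}-2w_{t-1}(J_t\setminus J_{t-1})}{1+r_{t-1}}-2w_t(J_t\cap J_{t-1}).$$
The weights are positive, so $r_t$ equals the fraction alone at every iteration if and only if $\nabla$ holds. This is that theorem.

## 6 Discussion

Proposition 8 explains why the Farey map appears. With fixed contributions the three classes never change and only exchange roles, so the data set behaves like three points. At each step the algorithm must misclassify one of the two classes it has just classified correctly, and these two choices are the branches $L$ and $R$.

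The condition $\nabla$ alone does not force this picture. Example 11 is a cycle satisfying $\nabla$ whose edges are rational, so it is not a Farey cycle. It uses non-optimal selection, and we do not know whether Optimal AdaBoost has such a cycle. Like the theorem of [6], our results describe orbits lying exactly on an edge cycle and do not assert convergence to one.

## References

[1] J. Belanich and L. E. Ortiz. On the convergence properties of Optimal AdaBoost. arXiv:1212.1108, 2012.

[2] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55(1):119–139, 1997.

[3] C. Rudin, I. Daubechies, and R. E. Schapire. The dynamics of AdaBoost: cyclic behavior and convergence of margins. *Journal of Machine Learning Research* 5:1557–1595, 2004.

[4] C. Rudin, R. E. Schapire, and I. Daubechies. Open problem: Does AdaBoost always cycle? *Conference on Learning Theory*, PMLR 23:46.1–46.4, 2012.

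[5] R. E. Schapire and Y. Freund. *Boosting: Foundations and Algorithms*. MIT Press, 2012.

[6] C. Snedeker. Limit cycles of AdaBoost. arXiv:2209.06928, 2022.

[7] E. Y. Wang. Resolving AdaBoost cycling with LLMs: a computer-assisted counterexample. arXiv:2604.07055, 2026.

## Appendix A. Proofs of the results

**Proof of Theorem 7.** By Propositions 6 and 4, case (ii) is contained in case (iii). No edge equals $\frac12$, by Proposition 6 in case (i) and by irrationality in case (iii). Hence the levels $1$, $1-r_t$, $r_t$ are distinct.

Suppose the weights agree at iteration $t$, and fix a point $i$. By (3),
$$\beta^A_{i,t}\lambda^A_{i,t}=\beta^B_{i,t}\lambda^B_{i,t}.$$
Then $\lambda^A_{i,t}=\lambda^B_{i,t}$: in case (i) we cancel $\beta_i$, and in case (iii) no two of $1$, $1-r_t$, $r_t$ have a rational ratio. So $i$ lies in the same class in both lattices, which means that they share $\eta_{i,t-1}$ and $\eta_{i,t}$. By (2) they also share
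$$w_{i,t+1}=\frac{w_{i,t}}{1+\eta_{i,t}r_t}\quad(t<b)\qquad\text{and}\qquad w_{i,t-1}=(1+\eta_{i,t-1}r_{t-1})\,w_{i,t}\quad(t>a).$$
Induction in both directions completes the proof. ∎

**Proof of Proposition 8.** Since the contributions are constant, the levels obey the update (2). At iteration $t+1$ the sets $J_t$, $J_{t-1}$, $K_t$ therefore have levels
$$1,\qquad R(r_t)>\tfrac12,\qquad L(r_t)<\tfrac12$$
respectively. By Proposition 6 the last two numbers are $r_{t+1}$ and $1-r_{t+1}$ in some order. The set $J_{t+1}$ is the one at level $1-r_{t+1}$, which gives the rule.

For existence, take three points with doubled weights $1-r_t$, $1$, $r_t$ at $t=a-1$, and misclassify the first. The edge is $r_t$, and the new doubled weights are $1$, $R(r_t)$, $L(r_t)$. On a Farey cycle the last two are $r_{t+1}$ and $1-r_{t+1}$ in some order. Misclassify the point with doubled weight $1-r_{t+1}$ and repeat. This satisfies $\nabla$, and every class is a single point. ∎

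## Appendix B. Examples

These examples concern the sharpness of Theorem 7 and play no part in its proof. Bold entries mark misclassified points.

**Example 10 (a Farey cycle alone is not enough).** Let $g=\frac{\sqrt5-1}2$, so that $g+g^2=1$. At edge $g$, the update multiplies correctly classified weights by $g$ and misclassified weights by $g^{-2}$. Splitting two points of the golden ratio cycle of [3] gives the following lattice $A$, of period $3$ and constant edge $g$. The table lists $2w_{i,t}$.

| $t$ | $i=1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|
| 1 | $\mathbf{g^2}$ | $g$ | $g^2$ | $g^2$ | $g^3$ |
| 2 | $1$ | $g^2$ | $g^3$ | $\mathbf{g^3}$ | $\mathbf{g^4}$ |
| 3 | $g$ | $\mathbf{g^3}$ | $\mathbf{g^4}$ | $g$ | $g^2$ |

Obtain $B$ by exchanging points $3$ and $4$. Both lattices satisfy $\nabla$. They have the same weights and dichotomy at $t=1$, but different dichotomies at $t=2$.

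Each of the mistake sets $\{1\}$, $\{4,5\}$, $\{2,3\}$, $\{3,5\}$, $\{2,4\}$ has doubled weight at least $g^2$ in every row, and the exchange permutes these sets. So both lattices are orbits of Optimal AdaBoost on these five hypotheses, with a tie resolved differently. The contributions are $(1,g,g^2,g,g^2)$ in $A$ and $(1,g,g,g^2,g^2)$ in $B$. They are constant in time, but neither shared nor rational.

**Example 11 (rational contributions alone are not enough).** The table lists $576\,w_{i,t}$.

| $t$ | $r_t$ | $i=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 1/2 | 144 | **72** | 108 | 36 | **18** | 9 | 108 | **54** | 27 |
| 2 | 1/2 | **96** | 144 | 72 | **24** | 36 | **6** | 72 | 108 | **18** |
| 3 | 1/2 | 192 | **96** | 48 | 48 | 24 | 12 | **48** | 72 | 36 |
| 4 | 7/9 | 128 | 192 | **32** | 32 | 16 | **8** | 96 | 48 | **24** |
| 5 | 1/2 | **72** | 108 | 144 | **18** | 9 | 36 | **54** | 27 | 108 |

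Every row sums to $576$. The bold entries sum to $64$ in row 4 and to $144$ in the other rows, which gives the stated edges. Each row follows from the one above by (2), and no column has two consecutive bold entries.

Row 5 is row 1 with each block of three columns rotated. The table therefore continues to a lattice of period $12$ that satisfies $\nabla$, has rational contributions, and lies on the edge cycle $\frac12,\frac12,\frac12,\frac79$. Exchanging points $3$ and $7$ gives a second such lattice. It agrees with the first at $t=1$ and has a different dichotomy at $t=3$.
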